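\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{problem}{Problem}
\newtheorem*{firstresult}{First Structural Result}
\newtheorem*{secondresult}{Second Structural Result}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\ind}{\mathbf{1}}

\title{A Replacement Proof of the Structural Results for\\
Delayed Sharing Information Structures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A system of $K$ controllers that exchange their data with a delay of $n$ steps
is considered, with finite alphabets and a finite horizon. A short,
self-contained proof is given of the two structural results of Nayyar, Mahajan
and Teneketzis for this model, for all $K$ and $n$. The proof passes once
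forward through time and replaces the part of a strategy that follows each
common history by a best possible one. It needs no coordinator, no Markov
property of the information states and no Markov decision theory. The two
associated dynamic programs are obtained afterwards as consequences. A separate
example with $K=n=2$ shows that Kurtaran's statistic, as formulated by the same
authors, is not sufficient.
\end{abstract}

\section{Introduction}

\subsection{Motivation}

When controllers share their observations and actions after a fixed delay, the
record that they hold in common grows at every step. A structural result says
that an optimal strategy needs only a summary of this record whose dimension
stays bounded. Witsenhausen~\cite{Wit} suggested the conditional law of the
delayed state as such a summary. Varaiya and Walrand~\cite{VW} showed that it
suffices for a delay of one step and can fail for longer delays, and
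Kurtaran~\cite{Kur} then put forward a larger statistic. Nayyar, Mahajan and
Teneketzis~\cite{NMT11} found two summaries that suffice for every delay, each
with a dynamic program. Oliehoek~\cite{Oli} gave related statistics for
decentralized planning with delayed communication. Recent work of Charalambous,
Guvercin and Djouadi~\cite{CGD} treats the weaker criterion of person-by-person
optimality.

The proof in~\cite{NMT11} introduces a second control problem, that of a
coordinator, and shows it to be equivalent to the first. For each summary it
derives an update equation, proves that the summary is a controlled Markov
chain, and appeals to Markov decision theory. The simplest later proof of the
first result that we know is in~\cite{NMT13}. It keeps the coordinator and the
equivalence, and obtains the other steps by quoting the structure theorem for
partially observable Markov decision processes (POMDPs). In both papers the form
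of an optimal strategy comes from a backward recursion, so one must first
know how the summary evolves.

We argue forward instead. Once the control laws before time $t$ are fixed, the
remaining cost is a sum with one term for each common history, and the terms can
be minimized separately. The minimization in each term depends on the history
only through the summary. Substituting minimizers changes the later summaries,
but this is harmless, because they have not yet been used. The first structural
result thus follows from one identity and one short induction, with no
update equation and no outside theorem.

The ingredients have precedents. Minimizing separately for each value of a
common observation is the static example of~\cite[Section~I-A]{NMT13}; we apply
it to the whole future at once. Our tails and their costs correspond to the
policy trees and linear value vectors of POMDP theory~\cite{SS}. Improving a
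continuation is Bellman's principle of optimality~\cite{Bel}, and choosing a
minimizer that depends only on the relevant data is as in Blackwell~\cite{Bla}.
The two summaries, the use of partial functions, and Lemma~\ref{lem:H} below are
due to~\cite{NMT11}.

\subsection{Notation}

Subscripts refer to time and superscripts to controllers. A missing superscript
means all controllers, as in $U_t=(U^1_t,\dots,U^K_t)$. We write $U_{a:b}$ for
$(U_a,\dots,U_b)$, omitting observations and actions whose time index is not
positive. An empty vector is a constant. Probability and expectation under a
strategy $g$ are $\PP^g$ and $\EE^g$. Conditional laws are taken only at values
of positive probability, and sums that contain them run over those values.
Relations between random variables hold almost surely.

\subsection{Model}

Fix integers $K,n,T\ge1$. All variables take values in finite sets, which may
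depend on time. For $t=1,\dots,T$ and $k=1,\dots,K$, the observations and the
state obey
\begin{equation}\label{eq:system}
  Y^k_t=h^k_t(X_{t-1},W^k_t),\qquad X_t=f_t(X_{t-1},U_t,V_t),
\end{equation}
where $X_0$ and all the noise variables $V_t$, $W^k_t$ are mutually independent.
The common history and the private data of controller $k$ are
\[
  \Delta_t=(Y_{1:t-n},U_{1:t-n}),\qquad
  \Lambda^k_t=(Y^k_{t-n+1:t},U^k_{t-n+1:t-1}).
\]
A \emph{design}, or strategy, is a family $g$ of control laws
$U^k_t=g^k_t(\Lambda^k_t,\Delta_t)$. Each law is defined on the full product of
the alphabets of its arguments.

\begin{problem}\label{prob}
Given real cost functions $c_t$, minimize
$\mathcal J(g)=\EE^g\sum_{t=1}^T c_t(X_t,U_t)$ over all designs.
\end{problem}

There are finitely many designs, so an optimal one exists.

\subsection{The structural results}

The first summary is
\[
  \Pi_t=\PP^g(S_t\mid\Delta_t),\qquad\text{where } S_t=(X_{t-1},\Lambda_t).
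\]
For the second, write $m=m(t)=\max(t-n,0)$ and put
\[
  \Theta_t=\PP^g(X_m\mid\Delta_t),\qquad
  r^k_t=\bigl(g^k_j(\,\cdot\,,Y^k_{j-n+1:m},U^k_{j-n+1:m},\Delta_j):
  m<j<t\bigr).
\]
Thus $r_t$ lists the laws used at times $m+1,\dots,t-1$, with every argument
that belongs to $\Delta_t$ filled in. The entry of $r^k_t$ for time $j$ maps
$(Y^k_{m+1:j},U^k_{m+1:j-1})$ to $U^k_j$.

\begin{firstresult}[{\cite[Theorem~2]{NMT11}}]
Problem~\ref{prob} has an optimal design of the form
\[
  U^k_t=\tilde g^k_t(\Lambda^k_t,\Pi_t).
\]
\end{firstresult}

\begin{secondresult}[{\cite[Theorem~5]{NMT11}}]
Problem~\ref{prob} has an optimal design of the form
\[
  U^k_t=\hat g^k_t(\Lambda^k_t,\Theta_t,r_t).
\]
Moreover, $\Theta_t$ is a function of $\Delta_t$ that does not depend on the
design.
\end{secondresult}

Sections~\ref{sec:first} and~\ref{sec:second} contain the complete proofs of
these two results. Sections~\ref{sec:dp1} and~\ref{sec:dp2} recover the update
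equations and the dynamic programs of~\cite[Theorems~2--4]{NMT11}.
Section~\ref{sec:kur}, which the proofs do not use, concerns Kurtaran's
statistic. Section~\ref{sec:end} concludes.

\section{Proof of the first structural result}

\subsection{The replacement argument}\label{sec:first}

The proof has two stages. We cut a design at time $t$ into its past and one tail
for each common history. We then replace the tails, for $t=1,\dots,T$ in turn.

\subsubsection*{Stage 1}

Let $Z_{t+1}=(Y_{t-n+1},U_{t-n+1})$ be the data that become common at time
$t+1$, so that $\Delta_j=(\Delta_t,Z_{t+1:j})$ for $j\ge t$.

\begin{definition}
A \emph{tail} at time $t$ is a family $\sigma$ of laws
\[
  U^k_j=\sigma^k_j(\Lambda^k_j,Z_{t+1:j}),\qquad t\le j\le T,\quad 1\le k\le K.
\]
Its \emph{head} is $\sigma_t=(\sigma^1_t,\dots,\sigma^K_t)$.
\end{definition}

Setting $\Delta_t=\delta$ in the laws $g_{t:T}$ gives a tail $g[\delta]$ with
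head $g_t(\cdot,\delta)$. Different values of $\delta$ use disjoint parts of the
domains of these laws. A design therefore consists of $g_{1:t-1}$ and a free
choice of one tail for each $\delta$.

From $S_t$, a tail, and the noise $N_t=(V_{t:T},W_{t+1:T})$, the system can be
run to the horizon without knowing $\Delta_t$. Indeed, at time $j$ the tail gives
$U_j$, and~\eqref{eq:system} gives $X_j$. If $j<T$, it also gives $Y_{j+1}$, and
$(Z_{j+1},\Lambda_{j+1})$ is a rearrangement of $(\Lambda_j,U_j,Y_{j+1})$.

\begin{definition}
Let $L_t(\pi,\sigma)$ be the expectation of $\sum_{j=t}^T c_j(X_j,U_j)$ in this
run, when the tail is $\sigma$ and $S_t$ has law $\pi$ and is independent of
$N_t$. Let $\Gamma_t(\pi)$ be the set of heads of the tails that minimize
$L_t(\pi,\cdot)$.
\end{definition}

Neither object refers to a design. The set $\Gamma_t(\pi)$ is nonempty because
there are finitely many tails.

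\begin{lemma}\label{lem:cut}
Fix $g$ and $t$, and let $\pi_\delta$ be the value of $\Pi_t$ at
$\Delta_t=\delta$. Then
\begin{equation}\label{eq:cut}
  \mathcal J(g)=\EE^g\sum_{j<t}c_j(X_j,U_j)
  +\sum_\delta \PP^g(\Delta_t=\delta)\,L_t(\pi_\delta,g[\delta]).
\end{equation}
The first term, the weights $\PP^g(\Delta_t=\delta)$ and the laws $\pi_\delta$
depend on $g$ only through $g_{1:t-1}$.
\end{lemma}

\begin{proof}
The laws $g_{1:t-1}$ express $\Delta_t$, $S_t$ and the costs before time $t$ as
functions of $(X_0,V_{1:t-1},W_{1:t})$. This proves the last assertion and shows
that $N_t$ is independent of $(\Delta_t,S_t)$. On the event $\Delta_t=\delta$
the system runs from $S_t$ with the tail $g[\delta]$. Hence the conditional
expected cost from time $t$ onward is $L_t(\pi_\delta,g[\delta])$.
\end{proof}

\subsubsection*{Stage 2}

\begin{theorem}\label{thm:main}
A design $g$ is optimal for Problem~\ref{prob} if and only if
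\begin{equation}\label{eq:crit}
  g_t(\cdot,\Delta_t)\in\Gamma_t(\Pi_t)
  \quad\text{almost surely under $g$, for } t=1,\dots,T.
\end{equation}
\end{theorem}

\begin{proof}
Suppose that $g$ satisfies~\eqref{eq:crit}. We show by induction on $t$ that
some optimal design $g'$ agrees with $g$ before time $t$. For $t=1$ any optimal
design will do. Given such a $g'$ for $t\le T$, the designs $g$ and $g'$ have
the same weights and the same laws $\pi_\delta$ in~\eqref{eq:cut}. For each
$\delta$ of positive weight, replace $g'[\delta]$ by a minimizer of
$L_t(\pi_\delta,\cdot)$ with head $g_t(\cdot,\delta)$, which exists
by~\eqref{eq:crit}. For every other $\delta$, replace it by $g[\delta]$. No term
of~\eqref{eq:cut} increases. The new design is therefore optimal, and it agrees
with $g$ before time $t+1$. After $T$ steps we find that $g$ is optimal.

Conversely, if~\eqref{eq:crit} fails, then for some $t$ and some $\delta$ of
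positive weight the tail $g[\delta]$ does not minimize $L_t(\pi_\delta,\cdot)$.
Replacing it by a minimizer lowers~\eqref{eq:cut}.
\end{proof}

\begin{proof}[Proof of the first structural result]
Choose $\psi_t(\pi)\in\Gamma_t(\pi)$ for all $t$ and $\pi$. For $t=1,\dots,T$ in
turn, set $g_t(\cdot,\delta)=\psi_t(\pi_\delta)$ when $\delta$ has positive
weight, and define $g_t(\cdot,\delta)$ arbitrarily otherwise. This is not
circular, since the weights and the laws $\pi_\delta$ depend only on
$g_{1:t-1}$. The resulting design,
\begin{equation}\label{eq:design}
  U^k_t=\psi^k_t(\Pi_t)(\Lambda^k_t),
\end{equation}
is optimal by Theorem~\ref{thm:main}.
\end{proof}

\subsection{Sequential decomposition}\label{sec:dp1}

The dynamic program is now just a way to compute $\Gamma_t$. Let $\gamma$ be a
possible head at time $t$, that is, a $K$-tuple of maps from private data to
actions. Run the system for one step from $S_t\sim\pi$ with
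$U^k_t=\gamma^k(\Lambda^k_t)$, and let $C_t(\pi,\gamma)$ be the expected cost of
that step. For $t<T$, let $p_t(z\mid\pi,\gamma)$ be the probability that
$Z_{t+1}=z$, and let $F_{t+1}(\pi,\gamma,z)$ be the law of $S_{t+1}$ given this
event.

Under any design, conditioning on $\Delta_t$ produces exactly this step, with
$\pi=\Pi_t$ and with head $\gamma_t=g_t(\cdot,\Delta_t)$, by the proof of
Lemma~\ref{lem:cut}. Conditioning further on $Z_{t+1}$ gives
\begin{equation}\label{eq:F}
  \Pi_{t+1}=F_{t+1}(\Pi_t,\gamma_t,Z_{t+1}).
\end{equation}
The initial value $\Pi_1$ is the law of $(X_0,Y_1)$.

\begin{theorem}\label{thm:dp1}
The functions $J_t(\pi)=\min_\sigma L_t(\pi,\sigma)$ satisfy
\begin{equation}\label{eq:dp1}
  J_t(\pi)=\min_\gamma\Bigl\{C_t(\pi,\gamma)
  +\sum_z p_t(z\mid\pi,\gamma)\,J_{t+1}\bigl(F_{t+1}(\pi,\gamma,z)\bigr)\Bigr\},
\end{equation}
where the sum is absent for $t=T$. The set of minimizers is $\Gamma_t(\pi)$.
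Hence any choice of minimizers $\psi_t(\pi)$ makes~\eqref{eq:design} optimal for
Problem~\ref{prob}.
\end{theorem}

\begin{proof}
A tail at time $T$ is just a head. A tail $\sigma$ at time $t<T$ consists of a
head $\gamma$ and a free choice of one tail $\sigma[z]$ at time $t+1$ for each
value $z$ of $Z_{t+1}$. Since $N_{t+1}$ is independent of $(Z_{t+1},S_{t+1})$,
\[
  L_t(\pi,\sigma)=C_t(\pi,\gamma)
  +\sum_z p_t(z\mid\pi,\gamma)\,
  L_{t+1}\bigl(F_{t+1}(\pi,\gamma,z),\sigma[z]\bigr).
\]
Minimize over each $\sigma[z]$, and then over $\gamma$.
\end{proof}

The optimal cost is $J_1(\Pi_1)$, by~\eqref{eq:cut} with $t=1$. Also, $J_t$ is
by definition a minimum of finitely many linear functions. It is therefore
piecewise linear and concave, which is the subject
of~\cite[Appendix~C]{NMT11}.

\section{Proof of the second structural result}

\subsection{The second summary determines the first}\label{sec:second}

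The design~\eqref{eq:design} already has the second form. To see this we need
the following part of~\cite[Proposition~4]{NMT11}, whose proof we give in
condensed form. Recall that $m=\max(t-n,0)$.

\begin{lemma}\label{lem:H}
\leavevmode
\begin{enumerate}
\item There are maps $H_t$, the same for all designs, such that
$\Pi_t=H_t(\Theta_t,r_t)$.
\item For $t\le n$, $\Theta_t$ is the law of $X_0$. For $n\le t<T$ and
$Z_{t+1}=(y,u)$,
\begin{equation}\label{eq:theta}
  \Theta_{t+1}(x')\propto\sum_x\Theta_t(x)\,
  \PP\bigl(h_{m+1}(x,W_{m+1})=y\bigr)\,
  \PP\bigl(f_{m+1}(x,u,V_{m+1})=x'\bigr).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
The pair $(\Delta_t,X_m)$ is a function of $(X_0,V_{1:m},W_{1:m})$, so it is
independent of the noise with time index greater than $m$. Condition on
$\Delta_t=\delta$. Then $r_t$ is fixed and $X_m$ has law $\Theta_t$.

1. The vector $S_t=(X_{t-1},Y_{m+1:t},U_{m+1:t-1})$ is obtained by
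starting~\eqref{eq:system} from $X_m$, using the laws in $r_t$ at times
$m+1,\dots,t-1$, and observing $Y_t$. Let $H_t(\theta,r)$ be the law of the
outcome when the laws are $r$ and $X_m\sim\theta$ is independent of that noise.

2. For $t\le n$ the common history is empty. For $t\ge n$, the action $U_{m+1}$
is a function of $(\delta,Y_{m+1})$. So, if $(y,u)$ has positive conditional
probability, conditioning on $Z_{t+1}=(y,u)$ is the same as conditioning on
$Y_{m+1}=y$. Bayes' rule and~\eqref{eq:system} give~\eqref{eq:theta}.
\end{proof}

\begin{proof}[Proof of the second structural result]
By part~1, the optimal design~\eqref{eq:design} satisfies
\[
  U^k_t=\psi^k_t\bigl(H_t(\Theta_t,r_t)\bigr)(\Lambda^k_t).
\]
By part~2, $\Theta_t$ is computed from $\Delta_t$ without reference to the
design.
\end{proof}

For $n=1$ the list $r_t$ is empty, and we recover the one-step theorem
of~\cite{VW}.

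\subsection{Sequential decomposition}\label{sec:dp2}

Write $\Xi_t=(\Theta_t,r_t)$. To obtain $r_{t+1}$, append $\gamma_t$ to $r_t$;
if $t\ge n$, also delete the laws for time $m+1$ and fill in $Z_{t+1}$ in those
that remain. Together with Lemma~\ref{lem:H}, this defines maps $Q_t$, the same
for all designs, with
\[
  \Xi_{t+1}=Q_t(\Xi_t,\gamma_t,Z_{t+1}).
\]
Call $\xi$ \emph{attainable} at time $t$ if $\Xi_t=\xi$ has positive probability
under some design. No other values are ever encountered.

\begin{theorem}\label{thm:dp2}
For attainable $\xi$ define
\begin{equation}\label{eq:dp2}
  \hat J_t(\xi)=\min_\gamma\Bigl\{C_t(H_t(\xi),\gamma)
  +\sum_z p_t(z\mid H_t(\xi),\gamma)\,
  \hat J_{t+1}\bigl(Q_t(\xi,\gamma,z)\bigr)\Bigr\},
\end{equation}
where the sum is absent for $t=T$. Then $\hat J_t(\xi)=J_t(H_t(\xi))$, and the
set of minimizers is $\Gamma_t(H_t(\xi))$. Hence a design that takes $\gamma_t$
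to be a minimizer at $\xi=\Xi_t$, for every $t$, is optimal for
Problem~\ref{prob}.
\end{theorem}

\begin{proof}
Let $t<T$, let a design $g$ attain $\xi$ at the history $\delta$, and suppose
that $p_t(z\mid H_t(\xi),\gamma)>0$. We may assume $g_t(\cdot,\delta)=\gamma$,
since this choice affects neither $\Delta_t$ nor $\Xi_t$. Then $(\delta,z)$ has
positive probability, so $Q_t(\xi,\gamma,z)$ is attainable and~\eqref{eq:dp2} is
well defined. Computing $\Pi_{t+1}$ at $(\delta,z)$ by Lemma~\ref{lem:H} and
by~\eqref{eq:F} gives
\[
  H_{t+1}\bigl(Q_t(\xi,\gamma,z)\bigr)=F_{t+1}\bigl(H_t(\xi),\gamma,z\bigr).
\]
By backward induction from $t=T$, the expressions in braces in~\eqref{eq:dp2}
and~\eqref{eq:dp1} agree when $\pi=H_t(\xi)$. Theorems~\ref{thm:dp1}
and~\ref{thm:main} finish the proof.
\end{proof}

\section{Kurtaran's separation result}\label{sec:kur}

For $K=n=2$, Kurtaran's assertion is formulated in~\cite[Section~5]{NMT11} as
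the existence of an optimal design of the form
\begin{equation}\label{eq:kur}
  U^k_t=\bar g^k_t(\Lambda^k_t,\Phi_t),\qquad
  \Phi_t=\PP^g(X_{t-2},U_{t-1}\mid\Delta_t).
\end{equation}
The authors of~\cite{NMT11} object that no update equation for $\Phi_t$ is
available, and they leave the assertion undecided. Since our argument needs no
update equation, one might hope that it proves~\eqref{eq:kur}. The example below
shows that~\eqref{eq:kur} can fail, even at the last time step. Our claim
concerns this formulation; the time indices in~\cite{Kur} are labeled
differently.

Let $T=3$. Let $A,B,D,W$ be fair bits and let $M$ be uniform on $\{0,1,2\}$, all
independent. Put $E=\ind\{M=0\}$. The actions are a bit $U^1_2$, a pair of bits
$U^1_3=(a,b)$, and a bit $U^2_3$. The states are
\[
  X_0=(M,A,B,D),\qquad X_1=(M,A,B,ED),\qquad X_2=X_3=(X_1,U^1_2).
\]
With $W$ as the noise $W^1_2$, the observations are
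\[
  Y^1_1=D,\qquad Y^2_1=E,\qquad
  Y^1_2=(\alpha,\beta)=
  \begin{cases}(A,B),&M=0,\\ (A,W),&M=1,\\ (W,B),&M=2,\end{cases}
  \qquad Y^2_3=U^1_2.
\]
All other actions and observations are constant, so $\Delta_3$ amounts to
$(D,E)$. Let $c_1=c_2=0$ and, with $\oplus$ denoting addition modulo~2,
\begin{align*}
  c_3={}&\ind\{M=0,\ U^1_2\ne A\oplus B\oplus ED\}
  +\ind\{M=1,\ a\ne A\}\\
  &+\ind\{M=2,\ b\ne B\}+\ind\{U^2_3\ne a\oplus b\}.
\end{align*}
(To make the alphabets independent of time, take their unions and charge one
unit for each action used at a time for which it is not listed.) The design
\[
  U^1_2=\alpha\oplus\beta\oplus D,\qquad (a,b)=(\alpha,\beta),\qquad
  U^2_3=Y^2_3\oplus D
\]
has cost zero.

Consider any design of cost zero. At time~2, controller~1 knows only
$(D,\alpha,\beta)$, and each value of this triple can occur with $M=0$. Thus
$U^1_2=\alpha\oplus\beta\oplus D$ always. Now condition on $E=0$. Each value of
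the triple can occur with $M=1$ and with $M=2$, which controller~1 cannot tell
apart at time~3. Thus $(a,b)=(\alpha,\beta)$, and so $U^2_3=Y^2_3\oplus D$.

Still given $E=0$, the state $X_1$ is independent of $D$. Because of $W$, the
action $U^1_2$ is a fair bit independent of $(X_1,D)$. Hence $\Phi_3$ is the same
for $D=0$ and $D=1$. Under~\eqref{eq:kur}, $U^2_3$ would be a function of $Y^2_3$
alone on this event. This contradicts $U^2_3=Y^2_3\oplus D$, since all four
values of $(Y^2_3,D)$ occur. No design of the form~\eqref{eq:kur} is optimal.

\section{Conclusion}\label{sec:end}

For finite alphabets and a finite horizon, the identity~\eqref{eq:cut} and one
forward pass of replacements characterize all optimal designs under delayed
sharing. Both structural results follow, and they hold for one and the same
design. A summary of the common history suffices as soon as it determines the
conditional cost of every tail. Its evolution in time matters only afterwards,
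when the optimal design is to be computed.

\begin{thebibliography}{10}

\bibitem{Wit}
H.~S. Witsenhausen, ``Separation of estimation and control for discrete time
systems,'' \emph{Proc. IEEE}, vol.~59, no.~11, pp.~1557--1566, 1971.

\bibitem{VW}
P.~Varaiya and J.~Walrand, ``On delayed sharing patterns,'' \emph{IEEE Trans.
Autom. Control}, vol.~23, no.~3, pp.~443--445, 1978.

\bibitem{Kur}
B.~Kurtaran, ``Corrections and extensions to `Decentralized stochastic control
with delayed sharing information pattern','' \emph{IEEE Trans. Autom. Control},
vol.~24, no.~4, pp.~656--657, 1979.

\bibitem{NMT11}
A.~Nayyar, A.~Mahajan, and D.~Teneketzis, ``Optimal control strategies in
delayed sharing information structures,'' arXiv:1002.4172, 2010; \emph{IEEE
Trans. Autom. Control}, vol.~56, no.~7, pp.~1606--1620, 2011. Numbering refers
to the arXiv version.

\bibitem{Oli}
F.~A. Oliehoek, ``Sufficient plan-time statistics for decentralized POMDPs,'' in
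\emph{Proc. 23rd Int. Joint Conf. on Artificial Intelligence}, 2013,
pp.~302--308.

\bibitem{CGD}
C.~D. Charalambous, U.~Guvercin, and S.~Djouadi, ``Private and common
information states in decentralized parallel dynamic programming for delayed
sharing patterns,'' arXiv:2604.23439, 2026.

\bibitem{NMT13}
A.~Nayyar, A.~Mahajan, and D.~Teneketzis, ``Decentralized stochastic control
with partial history sharing: A common information approach,'' \emph{IEEE Trans.
Autom. Control}, vol.~58, no.~7, pp.~1644--1658, 2013; arXiv:1209.1695.

\bibitem{SS}
R.~D. Smallwood and E.~J. Sondik, ``The optimal control of partially observable
Markov processes over a finite horizon,'' \emph{Operations Research}, vol.~21,
no.~5, pp.~1071--1088, 1973.

\bibitem{Bel}
R.~Bellman, \emph{Dynamic Programming}. Princeton University Press, 1957.

\bibitem{Bla}
D.~Blackwell, ``Memoryless strategies in finite-stage dynamic programming,''
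\emph{Ann. Math. Statist.}, vol.~35, no.~2, pp.~863--865, 1964.

\end{thebibliography}
\end{document}
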